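# Convergence rate of Schwarz methods for gradient-constrained variational inequalities on convex polytopes in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the Dirichlet energy under the constraint $|\nabla v|\le1$, with a bounded load, on a convex polytope in $\mathbb R^d$, $d\ge2$. The Schwarz method used for obstacle problems can stop at a wrong function here. We apply it instead to the dual of an exactly penalized problem. With exact local solves and overlap $\delta$, the dual energy error contracts by a factor $1-1/(C(1+\delta^{-2}))$. This holds for the additive and the under-relaxed multiplicative methods in every dimension, and for the unrelaxed multiplicative method when $d\le3$ and the subdomains satisfy a geometric condition. For finite elements the same rate holds, uniformly in the mesh size, until the discretization error is reached. When the overlap is comparable to the subdomain size, an example shows that the order $\delta^2$ is sharp for the continuous unrelaxed method, even with a finite-dimensional coarse space of bounded fields. The main tool is an $H^{-1}$ estimate for transport along the gradient of the solution. It loses no derivatives, although this gradient need not be Lipschitz.

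**Key words.** domain decomposition, variational inequalities, gradient constraints, transport equations

**AMS subject classifications.** 65N55, 65K15, 65N30, 35J87

## 1. Introduction

Overlapping Schwarz methods solve a large problem through a sequence of problems of the same kind on subdomains. Badea, Tai, and Wang [3] proved that the multiplicative method converges linearly for the minimization of a strongly convex functional over a convex set, provided that feasible directions have a stable decomposition into local feasible directions. They verified this hypothesis for two-sided obstacles. For the one-level method they obtained the factor $1-1/(1+C(1+\delta^{-2}))$.

Their theory is stated for general convex sets, but its verification uses that the constraint acts on function values. The other classical constraint, $|\nabla v|\le1$, arises in elastoplastic torsion, sandpiles, and superconductivity [20]. It is destroyed by cutoff functions. In fact the method of [3] can then have spurious fixed points, with or without a coarse space (Proposition 5.1).

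Our purpose is to recover the one-level rate of [3] for this constraint, for every bounded load and in every dimension. We let the subdomains exchange fluxes instead of function values. The main result is Theorem 4.6. It assumes a convex polytope and exact local solves, and for the unrelaxed multiplicative method it also assumes $d\le3$ and a condition on the subdomains.

We briefly recall earlier work. For obstacles, the theory of [3] has been extended to multilevel methods [2], and sharp contraction factors are now known [19]. With a constant load the gradient constraint is equivalent to an obstacle [7]; see [16] for multigrid methods for torsion. This equivalence fails for general loads. For these, the dual problem, its Raviart–Thomas discretization, and a convergent gradient flow are studied in [1], and a semismooth Newton method in [5].

Schwarz methods with divergence-free corrections go back to work on linear mixed methods such as [14]. The idea of decomposing the dual of a nonsmooth problem comes from total variation minimization, where an $O(1/n)$ rate was proved in [10]. Mesh-independent linear convergence is known for plasticity with hardening [9], where the nonsmooth term is separable. We know of no published mesh-independent linear rate for the gradient-constrained problem with a general load.

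The difficulty is that the dual functional has no quadratic growth in its natural space $L^2$. Without such growth, the general theory of subspace correction gives only sublinear rates [18]. We proceed in two steps.

First, we show that quadratic growth in $H^{-1}$ is enough for an overlapping method. As in [3], the decomposition is allowed to depend on the preceding corrections.

Second, we prove this growth. It amounts to an $H^{-1}$ estimate for transport along $\nabla u$, where $u$ is the solution. All that is known about $u$ is that $|\nabla u|\le1$ and $\Delta u\in L^\infty$. Thus $\nabla u$ is locally only log-Lipschitz, and transport along such fields generally loses Sobolev regularity [4]. We show that the slack $1-|\nabla u|^2$ compensates for this loss at every scale (Theorem 4.3).

Section 2 describes the algorithms, and section 3 states an abstract convergence theorem. Section 4 verifies its assumptions for the gradient constraint. Section 5 contains two examples, on the failure of the primal method and on the sharpness of the rate. The abstract theorem and the transport estimate are proved in sections 6 and 7.

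## 2. Algorithm description

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the interior of a bounded convex polytope. Let $f\in L^\infty(\Omega)$ and $M=\|f\|_{L^\infty}$. We write $(\cdot,\cdot)$ for the $L^2$ product and $\|\cdot\|_s$ for the $H^s$ norm, with $H^{-1}=(H_0^1)'$. Let $u$ be the solution of

$$
\min_{v\in K}F(v),\qquad F(v)=\tfrac12\|\nabla v\|_0^2-(f,v),\qquad K=\{v\in H_0^1(\Omega):|\nabla v|\le1\}. \tag{2.1}
$$

Fix a number

$$
\Lambda>1+2^{d+2}M\operatorname{diam}\Omega , \tag{2.2}
$$

and introduce the penalized integrand $W(q)=\frac12|q|^2+\frac12(\Lambda-1)(|q|^2-1)_+$. Lemma 4.2 will show that this penalty is exact. For $\sigma\in\mathbb R^d$ put

$$
a=\min\{\Lambda,\max\{1,|\sigma|\}\},\qquad p=\sigma/a,\qquad \Psi(\sigma)=\tfrac12a|p|^2+\tfrac12(a-1).
$$

A direct computation gives

$$
\begin{aligned}
G(\sigma,q)&:=\Psi(\sigma)+W(q)-\sigma\cdot q\\
&=\tfrac12a|p-q|^2+\tfrac12(a-1)(1-|q|^2)_++\tfrac12(\Lambda-a)(|q|^2-1)_+ .
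\end{aligned}\tag{2.3}
$$

This expression is nonnegative and vanishes at $q=p$. Hence $\Psi$ is the convex conjugate of $W$, and $\Psi'(\sigma)=p$. Since $W-\frac12|\cdot|^2$ is convex, $\Psi'$ is 1-Lipschitz, and

$$
\tfrac12|\Psi'(\sigma)-\Psi'(\tau)|^2\le\Psi(\sigma)-\Psi(\tau)-\Psi'(\tau)\cdot(\sigma-\tau)\le\tfrac12|\sigma-\tau|^2 . \tag{2.4}
$$

Let $\mathcal Z=\{\tau\in L^2(\Omega)^d:\operatorname{div}\tau=0\}$. Let $Z\subset\mathcal Z$ and $Z_1,\dots,Z_m\subset Z$ be closed subspaces. Given any $\sigma^0\in L^2(\Omega)^d$ with $\operatorname{div}\sigma^0=-f$, we consider

$$
\min_{\sigma\in\sigma^0+Z}J(\sigma),\qquad J(\sigma)=\int_\Omega\Psi(\sigma)\,dx . \tag{2.5}
$$

**Algorithm 1.** Given $\sigma^n$, let $e_i$ minimize $J(\sigma^n+e)$ over $e\in Z_i$, independently for $i=1,\dots,m$. Set

$$
\sigma^{n+1}=\sigma^n+\frac1m\sum_{i=1}^me_i .
$$

**Algorithm 2.** Fix $\omega\in(0,1]$. Given $\sigma^n$, set $\sigma_0=\sigma^n$. For $i=1,\dots,m$ in turn, let $e_i$ minimize $J(\sigma_{i-1}+e)$ over $e\in Z_i$, and put

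$$
\sigma_i=\sigma_{i-1}+\omega e_i .
$$

Set $\sigma^{n+1}=\sigma_m$.

All the minimizers exist, because $J$ is convex, continuous, and coercive. Any choice among them is allowed.

When $Z_i$ consists of the fields supported in a subdomain, the local problem is dual to the minimization of $\int(W(\nabla v)-fv)$ on that subdomain. The current normal flux serves as Neumann datum on the artificial boundary.

The approximation of $\nabla u$ is $p^n=\Psi'(\sigma^n)$. Its $L^2$ projection onto $\nabla H_0^1(\Omega)$ gives a function $u^n$, not necessarily in $K$, with $\|\nabla(u^n-u)\|_0\le\|p^n-\nabla u\|_0$.

## 3. An abstract convergence theorem

The result of this section uses only coercivity, (2.4), and the following two assumptions.

*Assumption 1.* There are measurable functions $\theta_i\ge0$ with $\sum_i\theta_i=1$ and a constant $C_1$ with the following property. Given $\tau\in Z$ and $s_j\in Z_j$, set

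$$
y_i=\theta_i\Big(\tau+\sum_{j\le i}s_j\Big)+\Big(\sum_{j<i}\theta_j\Big)s_i . \tag{3.1}
$$

Then there exist $z_i\in Z_i$ such that

$$
\sum_iz_i=\sum_iy_i,\qquad \sum_i\|z_i-y_i\|_0\le C_1\Big(\|\tau\|_{-1}+\sum_j\|s_j\|_{-1}\Big). \tag{3.2}
$$

Note that $\sum_iy_i=\tau+\sum_js_j$.

*Assumption 2.* There are $\sigma^*\in L^2(\Omega)^d$ and $C_2>0$ such that

$$
\|\sigma-\sigma^*\|_{-1}^2\le C_2^2\,\big(J(\sigma)-J(\sigma^*)\big)\qquad\forall\sigma\in\sigma^0+Z . \tag{3.3}
$$

We do not require $\sigma^*\in\sigma^0+Z$. Put

$$
E_n=J(\sigma^n)-J(\sigma^*),\qquad \bar E=\min_{\sigma^0+Z}J-J(\sigma^*)\ge0 .
$$

**Theorem 3.1.** *Under Assumptions 1 and 2, both algorithms satisfy*

$$
E_n\le\rho^nE_0+2\bar E,\qquad \rho=1-\frac1{C(1+C_1C_2)^2}, \tag{3.4}
$$

*where $C$ depends only on $m$ and $\omega$. If $\bar E=0$, then $E_{n+1}\le\rho E_n$. For Algorithm 1, and for Algorithm 2 with $\omega<1$, Assumption 1 is needed only with $s_1=\dots=s_m=0$.*

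The proof is given in section 6.

## 4. Application to gradient constraints

### 4.1. The exact flux and its stability

The first lemma is due to Brezis and Stampacchia [8]. We include a proof of the form that we need. Let $\ell(x)=\operatorname{dist}(x,\partial\Omega)$, which is a concave function.

**Lemma 4.1.** *We have $|\Delta u|\le M$. In particular, $u\in C^1(\Omega)$.*

*Proof.* Let $u_\varepsilon\in H_0^1(\Omega)$ solve $u_\varepsilon-\varepsilon\Delta u_\varepsilon=u$. Since $|u|\le\ell$ and $\ell$ is superharmonic, $|u_\varepsilon|\le\ell$. The maximum principle on $\Omega\cap(\Omega-y)$ then gives $u_\varepsilon(\cdot+y)-u_\varepsilon\le|y|$. Thus $u_\varepsilon\in K$.

Put $w=(u-u_\varepsilon-\varepsilon M)_+$. The function $u-w=\min\{u,u_\varepsilon+\varepsilon M\}$ belongs to $K$, so $(\nabla u,\nabla w)\le(f,w)$. Subtracting the equation for $u_\varepsilon$ gives

$$
\|\nabla w\|_0^2\le\big(f-\varepsilon^{-1}(u-u_\varepsilon),w\big)\le0 .
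$$

Together with the symmetric argument, this shows that $|u-u_\varepsilon|\le\varepsilon M$, that is, $|\Delta u_\varepsilon|\le M$. Let $\varepsilon\to0$. ∎

For constant loads the next result goes back to [6]. Its proof adapts known bounds for transport densities; see [13] and [21, Chap. 4].

**Lemma 4.2.** *There is a function $\lambda$ with $0\le\lambda\le2^{d+2}M\operatorname{diam}\Omega$ such that*

$$
-\operatorname{div}\big((1+\lambda)\nabla u\big)=f,\qquad \lambda\,(1-|\nabla u|)=0 .
$$

*Proof.* Let $\mu=f+\Delta u$, so that $|\mu|\le2M$. The optimality condition for (2.1) says that $u$ maximizes $(\mu,v)$ over $K$.

Apply Kantorovich–Rubinstein duality on $\bar\Omega$ with $\partial\Omega$ collapsed to a point. Replace each transport through that point by transports to and from nearest boundary points. We obtain a finite measure $\pi$ on pairs $(x,y)\in\bar\Omega^2$ with $u(x)-u(y)=|x-y|$, whose marginals restricted to $\Omega$ are $\mu^+$ and $\mu^-$. On each nondegenerate segment $[y,x]\cap\Omega$ we have $\nabla u=(x-y)/|x-y|$. Therefore the measure

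$$
\lambda(A)=\int\mathcal H^1(A\cap[y,x])\,d\pi,\qquad A\subset\Omega,
$$

is concentrated on $\{|\nabla u|=1\}$ and satisfies $-\operatorname{div}(\lambda\nabla u)=\mu$. It remains to bound its density.

For $t>0$ let $T_tx=x-t\nabla u(x)$, and consider the subsets of $\Omega$

$$
S_0=\{u=\ell\},\qquad S_t=\{x:T_{2t}x\in\bar\Omega,\ u(T_{2t}x)=u(x)-2t\}.
$$

On $S_0$ the vector $\nabla u$ is a supergradient of $\ell$, so $|T_tx-T_tx'|\ge|x-x'|$ there.

For $x,x'\in S_t$ put $y=T_{2t}x$ and $y'=T_{2t}x'$. The Lipschitz bound for $u$ gives $|x-y'|+|x'-y|\ge4t$. Hence

$$
|x-y'|^2+|x'-y|^2\ge8t^2\ge|x-y|^2+|x'-y'|^2 ,
$$

which means $(x-x')\cdot(y-y')\ge0$. Thus $|T_tx-T_tx'|\ge\frac12|x-x'|$. Consequently the set $(S_0\cup S_t)\cap T_t^{-1}A$ has volume at most $2^{d+1}|A|$.

A segment with $y\in\partial\Omega$, and likewise the upper half of a segment with both ends in $\Omega$, consists of points $T_tx$ with $x\in S_0\cup S_t$ and $t\le\frac12\operatorname{diam}\Omega$. These parts contribute at most $2^{d+1}M\operatorname{diam}\Omega\,|A|$ to $\lambda(A)$. The same argument for $-u$ bounds the remaining parts. ∎

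Define

$$
\sigma^*=(1+\lambda)\nabla u,\qquad \beta=1-|\nabla u|^2 .
$$

By (2.2), $\Psi'(\sigma^*)=\nabla u$. If $\operatorname{div}\sigma=-f$, then $(\sigma-\sigma^*,\nabla u)=0$, and (2.3) gives an error identity of the type used in [1]:

$$
J(\sigma)-J(\sigma^*)=\int_\Omega G(\sigma,\nabla u)=\frac12\int_\Omega\big(a|p-\nabla u|^2+(a-1)\beta\big). \tag{4.1}
$$

Where the constraint is active, (4.1) gives no direct control of the size of $\sigma$. The next theorem supplies it.

**Theorem 4.3.** *Let $u\in K$ satisfy $|\Delta u|\le M$, and let $\beta=1-|\nabla u|^2$. There is a constant $C$, depending only on $\Omega$ and $M$, such that*

$$
\|b\nabla u+R\|_{-1}\le C\big(\|R\|_0+\|\sqrt\beta\,b\|_0\big) \tag{4.2}
$$

*for all $b\in L^2(\Omega)$ and $R\in L^2(\Omega)^d$ with $\operatorname{div}(b\nabla u+R)=0$.*

The proof is postponed to section 7. Taking $R=0$ shows that the bounded multiplier $\lambda$ is unique.

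**Corollary 4.4.** *Assumption 2 holds for every closed subspace $Z\subset\mathcal Z$, with $C_2=C(\Omega,M)\sqrt\Lambda$.*

*Proof.* Write $\sigma-\sigma^*=b\nabla u+R$, with $b=a-1-\lambda$ and $R=a(p-\nabla u)$. Since $\lambda\beta=0$, we have $\beta b^2\le\Lambda(a-1)\beta$. Also $|R|^2\le\Lambda a|p-\nabla u|^2$. Combine (4.1) and (4.2). ∎

### 4.2. Decomposition of the fluxes

Let $\Omega_1,\dots,\Omega_m$ be open polyhedral subsets of $\Omega$. Each may be the union of many disjoint subdomains of one color, which are then treated in parallel. The overlap $\delta$ is defined through Lipschitz functions satisfying

$$
\theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\text{ in }\Omega\setminus\Omega_i,\qquad|\nabla\theta_i|\le1/\delta . \tag{4.3}
$$

In the *continuous case* we take $Z=\mathcal Z$. In the *finite element case*, $Z$ is the divergence-free part of the lowest-order Raviart–Thomas space on a shape-regular simplicial mesh, and each $\Omega_i$ is a union of elements. In both cases

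$$
Z_i=\{\tau\in Z:\tau=0\text{ a.e. in }\Omega\setminus\Omega_i\}.
$$

For the unrelaxed method we use the following condition.

**(G)** We have $d\in\{2,3\}$, and each $\Omega_i'=\Omega\setminus\bar\Omega_i$ is a connected Lipschitz domain. If $d=2$, then $|\Omega|\le C_0|\Omega_i'|$. If $d=3$, then $\Omega_i'$ is simply connected, and every $\phi\in H^1(\Omega_i')$ has an extension $\tilde\phi\in H^1(\Omega)$ with $\|\nabla\tilde\phi\|_0\le C_0\|\nabla\phi\|_{L^2(\Omega_i')}$.

For example, divide a box into cubes of side $H$, at least two in each direction. Color them by parity and enlarge them by at most $H/4$. Then (G) holds with $C_0$ independent of $H$ and of the overlap, because the extension can be made in one hole at a time.

**Lemma 4.5.** *Assumption 1 holds with $C_1=C/\delta$ when all $s_j=0$. Under (G) it holds for all $s_j\in Z_j$. The constant $C$ depends only on $\Omega$, $m$, the shape regularity, and, under (G), on $C_0$.*

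*Proof.* Identify vector fields with $(d-1)$-forms, and write $\operatorname{curl}$ for the exterior derivative of $(d-2)$-forms. On a bounded convex domain, the regularized Poincaré operator is bounded from $H^{-1}$ to $L^2$ and inverts the exterior derivative on closed forms [12]. So every $\tau\in Z$ has a potential $A$ with

$$
\operatorname{curl}A=\tau,\qquad\|A\|_0\le C\|\tau\|_{-1}. \tag{4.4}
$$

In the finite element case we apply the uniformly $L^2$-bounded commuting projections of [11]. We may then take $A$ to be a Whitney form.

Let $I$ be the canonical interpolation onto Whitney forms in the finite element case, and the identity in the continuous case. For such $A$ and for Lipschitz $\theta$,

$$
\|\operatorname{curl}I(\theta A)-\theta\operatorname{curl}A\|_0\le C\|\nabla\theta\|_{L^\infty}\|A\|_0 . \tag{4.5}
$$

In the continuous case this is the product rule. On an element $T$, the expression on the left is unchanged when a constant is subtracted from $\theta$. We may thus assume $|\theta|\le h_T\|\nabla\theta\|_{L^\infty}$ on $T$, and inverse inequalities give (4.5).

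Under (G), each $s_j\in Z_j$ has a potential $A_j$ that satisfies (4.4) and vanishes in $\Omega_j'$. Indeed, any potential is curl-free in $\Omega_j'$. For $d=2$ it is constant there, and we subtract this constant. For $d=3$ it equals $\nabla\phi$ there, and we subtract $\nabla\tilde\phi$. In the finite element case $\phi$ is piecewise linear, and we replace $\tilde\phi$ by a Scott–Zhang interpolant [22] that preserves its values in $\Omega_j'$. If $s_j=0$, we take $A_j=0$ and do not need (G).

Now let $A$ be the potential of $\tau$, and set

$$
z_i=\operatorname{curl}I\Big(\theta_i\Big(A+\sum_{j\le i}A_j\Big)+\Big(\sum_{j<i}\theta_j\Big)A_i\Big).
$$

Then $z_i\in Z_i$ and $\sum_iz_i=\tau+\sum_js_j$. The bound in (3.2) follows from (4.3)–(4.5). ∎

### 4.3. The convergence rate

**Theorem 4.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex polytope, let $f\in L^\infty(\Omega)$, and assume (2.2) and (4.3). Consider Algorithm 1, or Algorithm 2 with $\omega<1$, or, under (G), Algorithm 2 with $\omega=1$. There is a number*

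$$
\rho=1-\frac1{C(1+\delta^{-2})}
$$

*such that the following statements hold for every initial flux $\sigma^0$.*

(a) *In the continuous case,*

$$
E_{n+1}\le\rho E_n,\qquad\|p^n-\nabla u\|_0^2\le2\rho^nE_0 .
$$

(b) *In the finite element case,*

$$
\|p^n-\nabla u\|_0^2\le2E_n\le2\rho^nE_0+2\min_{\sigma\in\sigma^0+Z}\|\sigma-\sigma^*\|_0^2 .
$$

*The constant $C$ depends only on $\Omega$, $M$, $\Lambda$, $m$, and $\omega$, and, where they apply, on $C_0$ and the shape regularity.*

*Proof.* Apply Theorem 3.1 with Corollary 4.4 and Lemma 4.5. By (4.1), $\|p^n-\nabla u\|_0^2\le2E_n$. By (2.4), $\bar E\le\frac12\min_{\sigma\in\sigma^0+Z}\|\sigma-\sigma^*\|_0^2$, which is zero in the continuous case. ∎

No regularity of the free boundary and no strict complementarity is assumed. Part (b) does not assert a mesh-independent rate below the level of the discretization error.

## 5. Two examples

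We first explain why the method is applied to the fluxes. A similar failure of primal decomposition is known for total variation minimization.

**Proposition 5.1.** *There is $H_0=H_0(\Omega)>0$ with the following property. For every finite-dimensional $V_0\subset H_0^1(\Omega)$, there are $f\in C_c^\infty(\Omega)$ and $w\in K$, $w\ne u$, such that $w$ minimizes $F$ over $K\cap(w+V_0)$ and over $K\cap(w+H_0^1(O))$ for every subdomain $O$ of diameter less than $H_0$.*

*Proof.* Use polar coordinates $(r,\vartheta)$ about a point of $\Omega$. Take a radial $w\in C_c^\infty(\Omega)$ with $w'=-1$ on an interval $[r_1,r_2]$ and $|w'|<1$ elsewhere. Fix an open interval $\mathcal I\Subset(r_1,r_2)$, of length $H_0$, and a point $s_0\in\mathcal I$. Choose

- $P\in C_c^\infty(r_1,r_2)$ with $P\ge0$, and $P\ge1$ on $\mathcal I$;
- a smooth function $S(r)$ that increases from $0$ to $1$ within $\mathcal I$;
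- a smooth $Y\ne0$ on the unit sphere, with $|Y|\le1$, orthogonal to the traces of $V_0$ on $\{r=s_0\}$.

Put $\mu=r^{1-d}(P'+S'Y)$ and $f=\mu-\Delta w$. Then

$$
F(w+z)-F(w)=\tfrac12\|\nabla z\|_0^2-(\mu,z).
$$

If $w+z\in K$, then $\partial_rz\ge0$ for $r_1<r<r_2$. For any $s\in\mathcal I$, integration by parts gives

$$
(\mu,z)=\int Yz(s,\cdot)\,d\vartheta-\iint\big(P+Y(S-1_{r>s})\big)\partial_rz\,dr\,d\vartheta\le\int Yz(s,\cdot)\,d\vartheta .
$$

For $z\in V_0$ take $s=s_0$. For $z\in H_0^1(O)$ take a sphere that misses $\bar O$. In both cases $(\mu,z)\le0$, which proves the minimality.

Finally, let $z=\chi(r)Y$, where $\chi$ is a smooth cutoff that equals $1$ near $[r_1,r_2]$ and vanishes near $0$ and $\partial\Omega$. For small $t$ we have $|\nabla(w+tz)|\le1+Ct^2$. Hence $w_t=(w+tz)/(1+Ct^2)$ lies in $K$, and $F(w_t)=F(w)-t\int Y^2d\vartheta+O(t^2)$. So $w\ne u$. ∎

The second example shows that the factor in Theorem 4.6(a) has the right order when $\delta$ is comparable to the subdomain size. In contrast to the obstacle problem, a coarse space does not remove this dependence.

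**Theorem 5.2.** *There is $f\in C_c^\infty(\Omega)$ such that, for every $m$ and every $\Lambda$ satisfying (2.2), there are $H_0,C>0$ with the following property. In the continuous case, let each $\Omega_i$ be a finite union of subdomains with disjoint closures and diameters at most $H\le H_0$. Let $Z_0\subset\mathcal Z\cap L^\infty$ be any finite-dimensional space. Let an iteration consist of an exact correction in $Z_0$, followed by a sweep of Algorithm 2 with $\omega=1$. Then, for some $\sigma^0$ with $E_0>0$,*

$$
E_1\ge(1-CH^2)E_0 .
$$

*Proof.* Choose $u\in K\cap C_c^\infty(\Omega)$ with $\nabla u=\mathbf e_1$ on a ball. Choose a smooth $\lambda$ supported in that ball, with $0\le\lambda\le1$ and $\lambda=1$ on a smaller open ball $Q$. Then $u$ solves (2.1) for $f=-\operatorname{div}((1+\lambda)\nabla u)$. By uniqueness of the multiplier, $\Lambda>2$ and $\sigma^*=2\mathbf e_1$ in $Q$.

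Fix $0\ne\chi\in C_c^\infty(Q)$ and $H_0<\operatorname{dist}(\operatorname{supp}\chi,\partial Q)/(m+1)$. Put

$$
\psi=\chi\sin kx_2,\qquad g=-\tfrac12\partial_1\psi,\qquad\sigma^0=\sigma^*+\varepsilon(\partial_2\psi\,\mathbf e_1-\partial_1\psi\,\mathbf e_2).
$$

We first choose $k\ge1/H$ large and then let $\varepsilon\to0$. The $O$-terms below may depend on $k$ and $Z_0$. For large $k$,

$$
p^0=\nabla u+\varepsilon g\mathbf e_2+O(\varepsilon^2),\qquad E_0=\varepsilon^2\|g\|_0^2+O(\varepsilon^3),\qquad\|g\|_0\ge c(\chi)>0 . \tag{5.1}
$$

*The coarse correction.* Call it $z$. By (3.3) and the equivalence of norms on $Z_0$, we have $\|z\|_{L^\infty}=O(\varepsilon)$. For the same reasons, with $c_0>0$ independent of $k$,

$$
\begin{aligned}
c_0\|z\|_0^2&\le J(\sigma^*+z)-J(\sigma^*)\le\big(\Psi'(\sigma^*+z)-\Psi'(\sigma^0+z),z\big)\\
&=-\varepsilon(g\mathbf e_2,z)+O(\varepsilon^3).
\end{aligned}
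$$

Here we used $(\Psi'(\sigma^0+z),z)=0$ and the smoothness of $\Psi$ near $2\mathbf e_1$. As $k\to\infty$, $g$ tends weakly to zero. Fix $k$ so that the projection of $g\mathbf e_2$ onto $Z_0$ has norm at most $c_0H$. Then

$$
\|z\|_0^2\le\varepsilon^2H^2+O(\varepsilon^3). \tag{5.2}
$$

The sweep starts at $\sigma_0=\sigma^0+z$. Write $p_i=\Psi'(\sigma_i)$ and $\gamma_i=J(\sigma_{i-1})-J(\sigma_i)$. By (2.4),

$$
J(\sigma^0)-J(\sigma_0)\le\tfrac12\|z\|_0^2,\qquad\|p_0-p^0\|_0\le\|z\|_0,\qquad\|p_i-p_{i-1}\|_0^2\le2\gamma_i . \tag{5.3}
$$

The $i$th local problem splits over the subdomains $O$ of that color. If a field $q$ is orthogonal on $O$ to the correction, then the energy decrease on $O$ is at most $\int_OG(\sigma_{i-1},q)$.

*Subdomains not contained in $Q$.* Take $q=\nabla u$. Let $N_i$ be the set of points of $\Omega$ at distance greater than $iH$ from $\operatorname{supp}\chi$. A local solve does not increase $\int_OG(\sigma,\nabla u)$, and every subdomain that meets $N_i$ lies in $N_{i-1}$. By induction,

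$$
\int_{N_i}G(\sigma_i,\nabla u)\le\int_{N_0}G(\sigma_0,\nabla u)\le\tfrac12\|z\|_0^2 .
$$

The subdomains under consideration lie in $N_m$. So they contribute at most $\frac12\|z\|_0^2$ to $\gamma_i$.

*Subdomains contained in $Q$.* Let $t$ be the first coordinate of a point of $O$, and write $x=(x_1,x')$. Put

$$
\phi(x')=\frac{\partial_1\chi(t,x')\cos kx_2}{2k},\qquad q=\nabla\Big(x_1+\varepsilon\phi-\tfrac12\varepsilon^2(x_1-t)|\nabla\phi|^2\Big).
$$

On $O$ we have $|q|^2=1+O(\varepsilon^3)$ and $|q-p^0|\le C\varepsilon H+O(\varepsilon^2)$, with $C$ depending only on $\chi$.

Adding the two contributions and using (2.3), we get

$$
\gamma_i\le\tfrac12\|z\|_0^2+\Lambda\|p_{i-1}-p^0\|_0^2+C\varepsilon^2H^2+O(\varepsilon^3).
$$

With (5.2) and (5.3), induction on $i$ gives $E_0-E_1\le C\varepsilon^2H^2+O(\varepsilon^3)$. Compare this with (5.1). ∎

In this example $\|\sigma^0-\sigma^*\|_0^2/E_0$ is of order $k^2$. Thus (3.3) is false with $L^2$ in place of $H^{-1}$.

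## 6. Proof of Theorem 3.1

Let $\bar\sigma$ solve (2.5). Put $t_n=E_n-\bar E$ and $\tau=\sigma^n-\bar\sigma$. By convexity, no step of either algorithm increases $J$. By (3.3), any two elements of $\sigma^0+Z$ with energy at most $J(\sigma^n)$ are within distance $2C_2\sqrt{E_n}$ in $H^{-1}$. We shall prove

$$
t_{n+1}^2\le C^*(t_n-t_{n+1})E_n,\qquad C^*=C(m,\omega)(1+C_1C_2)^2 . \tag{6.1}
$$

*Algorithm 2 with $\omega=1$.* The field $p_i=\Psi'(\sigma_i)$ is orthogonal to $Z_i$. By (2.4),

$$
\sum_i\|p_i-p_{i-1}\|_0^2\le2(t_n-t_{n+1}).
$$

Take $s_i=e_i$ in (3.1). Pointwise in $\Omega$, convexity gives

$$
\begin{aligned}
\Psi(\sigma_m)-\Psi(\bar\sigma)&=\sum_i\theta_i\big(\Psi(\sigma_i)-\Psi(\bar\sigma)\big)+\sum_i\Big(\sum_{j<i}\theta_j\Big)\big(\Psi(\sigma_i)-\Psi(\sigma_{i-1})\big)\\
&\le\sum_ip_i\cdot y_i .
\end{aligned}
$$

Integrate, and use $(p_i,z_i)=0$ and $\sum_i(y_i-z_i)=0$. This yields

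$$
t_{n+1}\le\sum_i(p_i-p_m,y_i-z_i)\le\sqrt{2m(t_n-t_{n+1})}\;2(m+1)C_1C_2\sqrt{E_n},
$$

which gives (6.1).

*The other cases.* Let $\hat\sigma_i$ minimize $J$ over $\sigma^n+Z_i$. Put $\hat p_i=\Psi'(\hat\sigma_i)$, $\gamma_i=J(\sigma^n)-J(\hat\sigma_i)$, and $\gamma=\max_i\gamma_i$. The function

$$
g_i=\Psi(\sigma^n)-\Psi(\hat\sigma_i)-\hat p_i\cdot(\sigma^n-\hat\sigma_i)
$$

has integral $\gamma_i$ and satisfies $g_i\ge\frac12|\hat p_i-p^n|^2$. By convexity, $\Psi(\sigma^n)-\Psi(\bar\sigma)\le g_i+\hat p_i\cdot\tau$. Multiply by $\theta_i$, sum, and use Assumption 1 with $s_j=0$. Since $\gamma\le E_n$, we obtain

$$
t_n\le m\gamma+\sum_i(\hat p_i-p^n,\theta_i\tau-z_i)\le(m+3C_1C_2)\sqrt{\gamma E_n}. \tag{6.2}
$$

For Algorithm 1, convexity gives $t_n-t_{n+1}\ge\gamma/m$.

For Algorithm 2, the function $J_j(\sigma)=\min_{e\in Z_j}J(\sigma+e)$ is convex, and $J_j(\sigma_{i-1}+e_i)\le J(\sigma^n)$. Hence

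$$
J(\sigma^n)-J_j(\sigma_i)\ge(1-\omega)\big(J(\sigma^n)-J_j(\sigma_{i-1})\big).
$$

Also $J(\sigma_j)\le(1-\omega)J(\sigma^n)+\omega J_j(\sigma_{j-1})$. It follows that $t_n-t_{n+1}\ge\omega(1-\omega)^{m-1}\gamma$. In both cases (6.2) implies (6.1).

*Conclusion.* Suppose $t_n\ge\bar E$ and $t_n>0$. Then $E_n\le2t_n$, and $x=t_{n+1}/t_n$ satisfies

$$
1-2(1-x)\le x^2\le2C^*(1-x).
$$

So $x\le\rho:=1-1/(2+2C^*)$. Since $t_n$ is nonincreasing, $t_n\le\max\{\rho^nt_0,\bar E\}$ for all $n$. This proves the theorem. ∎

## 7. Proof of Theorem 4.3

By duality, we must solve $\nabla u\cdot\nabla\varphi=g$ with $\varphi$ as regular as $g$, up to an error in $\sqrt\beta\,L^2$. We first do this in the whole space.

The idea is that mollification at scale $r$ creates a slack that dominates $r^2$ times the squared Hessian of the mollified function. Used as a damping term, this slack controls the stretching of the flow. A bounded exponential factor then converts it into the true slack $\beta$.

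**Proposition 7.1.** *There are $\eta,C>0$, depending only on $d$, with the following property. Let $U$ be a bounded Lipschitz function on $\mathbb R^d$ with $|\Delta U|\le\eta$. Let $N$ be bounded and smooth, with $|D^kN|\le\eta$ for $2\le k\le4$. Assume that $\beta:=N-|\nabla U|^2\ge0$. Then for every $g\in H^1(\mathbb R^d)$ there are $\varphi\in H^1(\mathbb R^d)$ and $\zeta\in L^2(\mathbb R^d)$ such that*

$$
\varphi+\nabla U\cdot\nabla\varphi+\sqrt\beta\,\zeta=g,\qquad\|\varphi\|_1+\|\zeta\|_0\le C\|g\|_1 . \tag{7.1}
$$

*Proof.* Let $\eta\le1$. All constants below depend only on $d$. It suffices to solve (7.1) with an error $e$ on the right side that satisfies $\|e\|_1\le C\eta\|g\|_1$. For small $\eta$, iteration then removes the error.

Put $r_j=2^{-j}$. Split $g=\sum_{j\ge0}g_j$ into dyadic frequency bands, so that $\hat g_j$ is supported in $\{|\xi|\le2^j\}$ and

$$
c_j:=r_j^{-1}\|g_j\|_0\quad\text{satisfies}\quad\sum_jc_j^2\le C\|g\|_1^2 .
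$$

We shall use the inequality

$$
\Big\|\sum_{j\ge0}z_j\Big\|_1^2\le C\sum_{j\ge0}[z_j]_j^2,\qquad[z]_j:=r_j^{-1}\|z\|_0+r_j\|D^2z\|_0 . \tag{7.2}
$$

It holds because $|(\nabla z_i,\nabla z_j)|\le\|\Delta z_i\|_0\|z_j\|_0\le C2^{i-j}[z_i]_i[z_j]_j$ for $i\le j$.

*Step 1: mollification.* Let $\Phi=c\exp(-\sqrt{1+|x|^2})$ have integral one. It satisfies $|D^k\Phi|\le C_k\Phi$. For a kernel $\Gamma$ write $\Gamma_j=r_j^{-d}\Gamma(\cdot/r_j)$. Set

$$
U_j=\Phi_j*U,\quad N_j=\Phi_j*N,\quad B=\nabla U,\quad B_j=\nabla U_j,\quad w_j=r_j^{-2}(U-U_j).
$$

Since $\hat\Phi$ is radial and analytic, $\hat\Gamma(\xi)=(\hat\Phi(\xi)-\hat\Phi(\xi/2))/|\xi|^2$ defines a Schwartz function. For every $i\in\mathbb Z$,

$$
U_{i+1}-U_i=r_i^2\,\Gamma_i*\Delta U,\qquad|D^k(U_{i+1}-U_i)|\le C_k\eta\,r_i^{2-k}. \tag{7.3}
$$

Summation over $i\ge j$ and over $i<j$ gives, respectively,

$$
|w_j|+r_j|\nabla w_j|\le C\eta,\qquad|D^kB_j|\le C_k\eta\,r_j^{1-k}\quad(k\ge2). \tag{7.4}
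$$

As $r_j^2|\Delta w_j|\le2\eta$, the interior $H^2$ estimate gives, on every cube $Q$ of side $r_j$,

$$
r_j^2\|D^2w_j\|_{L^2(Q)}\le C\eta|Q|^{1/2}. \tag{7.5}
$$

For a constant $L\ge1$ to be chosen, define the damping $q_j=Lr_j^{-2}(N_j-|B_j|^2)$. We have

$$
(N_j-|B_j|^2)(x)=\frac12\iint\Phi_j(x-y)\Phi_j(x-y')\big(\beta(y)+\beta(y')+|B(y)-B(y')|^2\big)\,dy\,dy',
$$

and the integrand is nonnegative. Moreover,

$$
DB_j(x)=\iint\Phi_j(x-y')\,\big(B(y)-B(y')\big)\otimes\nabla\Phi_j(x-y)\,dy\,dy' .
$$

The bounds on $D^k\Phi$ and the Cauchy–Schwarz inequality therefore give, with constants independent of $L$,

$$
q_j\ge0,\qquad|D^kq_j|\le C_kr_j^{-k}q_j,\qquad|DB_j|^2\le Cq_j/L . \tag{7.6}
$$

*Step 2: one scale.* We solve

$$
B_j\cdot\nabla\psi_j+(1+q_j)\psi_j=g_j . \tag{7.7}
$$

Let $X_k=r_j^k\|(1+q_j)^{1/2}D^k\psi_j\|_0$ for $0\le k\le d+3$. Differentiate (7.7) $k$ times and test with $r_j^{2k}D^k\psi_j$. Using $|\operatorname{div}B_j|\le1$, (7.4), and (7.6), we find

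$$
X_k^2\le\big(\tfrac12+CL^{-1/2}\big)X_k^2+CX_k\Big(\sum_{l<k}X_l+\|g_j\|_0\Big).
$$

Fix $L=L(d)$ so that $CL^{-1/2}\le\frac14$. Then $X_k\le C\|g_j\|_0$ for all these $k$. The same estimates hold uniformly if $-\varepsilon\Delta\psi_j$ is added to (7.7). That problem is coercive, and the limit $\varepsilon\to0$ gives the existence of $\psi_j$ with these bounds.

On each cube $Q$ of a grid of side $r_j$, let $\psi_j^*$ be the constant

$$
\sum_{k\le3}r_j^k\sup_Q\big(|D^k\psi_j|+|D^kg_j|\big).
$$

By Sobolev embedding,

$$
\|\psi_j^*\|_0\le Cr_jc_j . \tag{7.8}
$$

*Step 3: return to the true slack.* Put $\varphi_j=\exp(2Lw_j)\psi_j$. By (7.4), (7.5), and (7.8), $[\varphi_j]_j\le Cc_j$. Hence $\varphi=\sum_j\varphi_j$ satisfies $\|\varphi\|_1\le C\|g\|_1$.

Expanding $|B_j|^2=|B-r_j^2\nabla w_j|^2$ gives

$$
Lr_j^{-2}\beta+2LB\cdot\nabla w_j=q_j+Lr_j^{-2}\big(|B-B_j|^2+N-N_j\big).
$$

Together with (7.7), this yields

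$$
\varphi_j+B\cdot\nabla\varphi_j+Lr_j^{-2}\beta\varphi_j=g_j+e_j+P_j(B), \tag{7.9}
$$

where

$$
\begin{aligned}
e_j&=(\exp(2Lw_j)-1)g_j+Lr_j^{-2}(N-N_j)\varphi_j,\\
P_j(\xi)&=\exp(2Lw_j)\big((\xi-B_j)\cdot\nabla\psi_j+Lr_j^{-2}|\xi-B_j|^2\psi_j\big).
\end{aligned}
$$

Since $\Phi$ is even, $|D^k(N-N_j)|\le C\eta r_j^2$ for $k\le2$. So (7.4), (7.5), and (7.8) give

$$
[e_j]_j\le C\eta c_j,\qquad\|P_j(B)\|_0\le C\eta r_jc_j .
$$

In particular, $\|\sum_je_j\|_1\le C\eta\|g\|_1$.

*Step 4: the sum of the damping terms.* Test (7.9) with $\varphi_i$, and add the equation with $i$ and $j$ interchanged. The two transport terms add up to $-\int\Delta U\,\varphi_i\varphi_j$. Hence

$$
L(r_i^{-2}+r_j^{-2})\Big|\int\beta\varphi_i\varphi_j\Big|\le Cr_ir_jc_ic_j .
$$

The functions $\zeta_j=Lr_j^{-2}\sqrt\beta\,\varphi_j$ therefore satisfy $|(\zeta_i,\zeta_j)|\le C2^{-|i-j|}c_ic_j$. It follows that $\zeta=\sum_j\zeta_j$ converges in $L^2$, with $\|\zeta\|_0\le C\|g\|_1$.

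*Step 5: the sum of the terms $P_j(B)$.* These terms need not belong to $H^2$, so (7.2) does not apply to them directly. We telescope as in Meyer's proof of the paralinearization theorem [17]. Let $v_i=B_{i+1}-B_i$. Since $P_j(B_j)=0$ and $B_i\to B$ uniformly,

$$
P_j(B)=\sum_{i\ge j}v_i\cdot Y_{ij},\qquad Y_{ij}=\exp(2Lw_j)\,y_{ij},
$$

where

$$
y_{ij}=\nabla\psi_j+Lr_j^{-2}(B_i+B_{i+1}-2B_j)\psi_j .
$$

By (7.3),

$$
|y_{ij}|\le Cr_j^{-1}\psi_j^*,\qquad|Dy_{ij}|\le C(1+i-j)r_j^{-2}\psi_j^*,\qquad|D^2y_{ij}|\le Cr_j^{-2}r_i^{-1}\psi_j^* .
$$

The essential point is that $Y_{ij}$ is close to a gradient:

$$
Y_{ij}-\nabla\varphi_j=Lr_j^{-2}(B_i+B_{i+1}-2B)\varphi_j .
$$

With (7.4), (7.5), and (7.8), we get

$$
\|Y_{ij}-\nabla\varphi_j\|_0+r_i\|DY_{ij}\|_0+r_i^2\|D^2Y_{ij}\|_0\le C(1+i-j)2^{j-i}c_j .
$$

From $[\varphi_j]_j\le Cc_j$ we also have

$$
\|\nabla\varphi_j-\Phi_i*\nabla\varphi_j\|_0\le C2^{j-i}c_j\quad(j\le i),\qquad\|\Phi_i*\nabla\varphi_j\|_0\le C2^{i-j}c_j\quad(j>i).
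$$

Thus $Y_i=\sum_{j\le i}Y_{ij}$ satisfies

$$
\|Y_i-\Phi_i*\nabla\varphi\|_0+r_i\|DY_i\|_0+r_i^2\|D^2Y_i\|_0\le C\tilde c_i,\qquad\tilde c_i=\sum_j2^{-|i-j|/2}c_j ,
$$

and $\sum_i\tilde c_i^2\le C\|g\|_1^2$. By (7.3) and the product rule,

$$
[v_i\cdot Y_i]_i\le C\eta\tilde c_i+C\big\|\big(|(\nabla\Gamma)_i*\Delta U|+|(D^3\Gamma)_i*\Delta U|\big)\,\Phi_i*\nabla\varphi\big\|_0 .
$$

We now use the Carleson measure estimate [15, section 3.3]. It states that, for a Schwartz kernel $\Theta$ with integral zero,

$$
\sum_i\|(\Theta_i*b)(\Phi_i*z)\|_0^2\le C\|b\|_{L^\infty}^2\|z\|_0^2 .
$$

Apply it with $b=\Delta U$ and $z=\nabla\varphi$. Since $\|v_i\cdot Y_{ij}\|_0\le Cr_ic_j$, the double sum converges absolutely in $L^2$ and may be rearranged. Then (7.2) gives

$$
\Big\|\sum_jP_j(B)\Big\|_1=\Big\|\sum_iv_i\cdot Y_i\Big\|_1\le C\eta\|g\|_1 .
$$

Summing (7.9) over $j$, we obtain (7.1) with an error of the required size. ∎

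To treat the boundary, we show that the constraint is inactive near the set $\Sigma$ formed by the faces of $\Omega$ of dimension at most $d-2$.

**Lemma 7.2.** *Under the hypotheses of Theorem 4.3, there is $t_0=t_0(\Omega,M)>0$ such that $|\nabla u|\le\frac12$ within distance $2t_0$ of $\Sigma$.*

*Proof.* Let $x\in\Omega$ be close to $\Sigma$. Let $\ell_1,\ell_2$ be the distances to the two facet hyperplanes nearest to $x$. Then $\ell(x)=\ell_1(x)\le\ell_2(x)\le\operatorname{dist}(x,\Sigma)$. These hyperplanes are not parallel, so they bound a wedge of opening $\alpha<\pi$ that contains $\Omega$.

Use polar coordinates $(r,\vartheta)$, $|\vartheta|<\alpha/2$, in a cross section of the wedge. Fix $1<\nu<\min\{2,\pi/\alpha\}$. The function

$$
z=r^\nu\big(\cos\nu\vartheta-\cos(\nu\alpha/2)\big)
$$

is nonnegative and satisfies $-\Delta z=\nu^2\cos(\nu\alpha/2)r^{\nu-2}\ge c>0$ in $\Omega$. By comparison,

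$$
|u|\le CMz\le CM\ell_1(\ell_1+\ell_2)^{\nu-1}.
$$

The interior gradient estimate on the ball of radius $\ell_1(x)$ about $x$ gives $|\nabla u(x)|\le CM\operatorname{dist}(x,\Sigma)^{\nu-1}$. Only finitely many wedges occur, and the lemma follows. ∎

*Proof of Theorem 4.3.* Glue two copies $\Omega_\pm$ of $\Omega$ along their boundaries, and call the result $\hat\Omega$. The space $H^1(\hat\Omega)$ consists of pairs of $H^1(\Omega)$ functions with equal traces. Put $\hat u=\pm u$ on $\Omega_\pm$.

Cover the points at distance at least $t_0$ from $\Sigma$ by finitely many balls $O_k$, such that the concentric balls $2O_k$ are Euclidean. Each $2O_k$ either lies in one copy or crosses a single facet. By odd reflection, $|\Delta\hat u|\le M$ and $|\nabla\hat u|\le1$ in $2O_k$. Thus $\nabla\hat u$ is bounded in $W^{1,2d}(O_k)$, and multiplication by it is bounded on $H^1(O_k)$. The cover and all constants below depend only on $\Omega$ and $M$.

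*Local solutions.* For each $k$, multiply $\hat u$ by a smooth cutoff that is supported in $2O_k$ and equals $1$ near $\bar O_k$. This gives a function $U$ on $\mathbb R^d$ with bounded gradient and bounded Laplacian. Choose a smooth $N\ge|\nabla U|^2$ that equals $1$ on $O_k$ and is constant outside $2O_k$.

For all large $\kappa$, Proposition 7.1 applies to $\kappa U(\cdot/\kappa)$ and $N(\cdot/\kappa)$. Write $\|g\|_{1,\kappa}^2=\|\nabla g\|_0^2+\kappa^2\|g\|_0^2$. After scaling back, every $g_k\in H_0^1(O_k)$ has a representation in $O_k$ of the form

$$
g_k=\kappa\varphi_k+\nabla\hat u\cdot\nabla\varphi_k+\sqrt\beta\,\zeta_k,\qquad\|\varphi_k\|_{1,\kappa}+\|\zeta_k\|_0\le\frac C\kappa\|g_k\|_{1,\kappa}, \tag{7.10}
$$

with $C$ independent of $\kappa$.

*Gluing.* Choose $\chi_k,\chi_k'\in C_c^\infty(O_k)$ such that $\chi_k'=1$ on $\operatorname{supp}\chi_k$, and $\sum_k\chi_k=1$ at distance at least $t_0$ from $\Sigma$. For $g\in H^1(\hat\Omega)$, apply (7.10) to $g_k=\chi_kg$ and put

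$$
\varphi=\sum_k\chi_k'\varphi_k,\qquad\zeta=\sum_k\chi_k'\zeta_k+\beta^{-1/2}\Big(1-\sum_k\chi_k\Big)g .
$$

By Lemma 7.2, the last term is supported where $\beta\ge\frac34$. We obtain

$$
\kappa\varphi+\nabla\hat u\cdot\nabla\varphi+\sqrt\beta\,\zeta=g+\sum_k(\nabla\hat u\cdot\nabla\chi_k')\varphi_k .
$$

The last sum has $\|\cdot\|_{1,\kappa}$ norm at most $C\kappa^{-1}\|g\|_{1,\kappa}$. Fix $\kappa$ so large that $C\kappa^{-1}\le\frac12$. By iteration, the equation

$$
\kappa\varphi+\nabla\hat u\cdot\nabla\varphi+\sqrt\beta\,\zeta=g \tag{7.11}
$$

has a solution on $\hat\Omega$ with $\|\varphi\|_1+\|\zeta\|_0\le C\|g\|_1$.

*Removal of the zeroth-order term.* Given $g\in H^1(\Omega)$, extend it evenly and solve (7.11) with right side $e^{-\kappa\hat u}g$. Since $|\nabla\hat u|^2=1-\beta$, the function $\psi=e^{\kappa\hat u}\varphi$ satisfies

$$
\nabla\hat u\cdot\nabla\psi+\sqrt\beta\,\big(e^{\kappa\hat u}\zeta+\kappa\sqrt\beta\,\psi\big)=g .
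$$

Average this equation over the two copies. With $\phi=\frac12(\psi_+-\psi_-)\in H_0^1(\Omega)$, we get

$$
\nabla u\cdot\nabla\phi+\sqrt\beta\,\xi=g\ \text{ in }\Omega,\qquad\|\phi\|_1+\|\xi\|_0\le C\|g\|_1 \tag{7.12}
$$

for some $\xi\in L^2(\Omega)$.

*Duality.* Let $X\in H_0^1(\Omega)^d$. Let $\chi$ be a Lipschitz cutoff that vanishes within distance $t_0$ of $\Sigma$ and equals $1$ beyond distance $2t_0$. Then $g=\chi\nabla u\cdot X$ satisfies $\|g\|_1\le C\|X\|_1$. Apply (7.12), and absorb $(1-\chi)\nabla u\cdot X$ into $\sqrt\beta\,\xi$ by Lemma 7.2. This gives

$$
\nabla u\cdot(X-\nabla\phi)=\sqrt\beta\,\xi,\qquad\|\phi\|_1+\|\xi\|_0\le C\|X\|_1 .
$$

As $b\nabla u+R$ is divergence-free,

$$
(b\nabla u+R,X)=(b\nabla u+R,X-\nabla\phi)=(\sqrt\beta\,b,\xi)+(R,X-\nabla\phi).
$$

The right side is at most $C(\|\sqrt\beta\,b\|_0+\|R\|_0)\|X\|_1$, which proves (4.2). ∎

## References

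[1] H. Antil, S. Bartels, A. Kaltenbach, and R. Khandelwal, *Variational problems with gradient constraints: A priori and a posteriori error identities*, arXiv:2410.18780.

[2] L. Badea, *Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals*, SIAM J. Numer. Anal., 44 (2006), pp. 449–477.

[3] L. Badea, X.-C. Tai, and J. Wang, *Convergence rate analysis of a multiplicative Schwarz method for variational inequalities*, SIAM J. Numer. Anal., 41 (2003), pp. 1052–1073.

[4] H. Bahouri and J.-Y. Chemin, *Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides*, Arch. Ration. Mech. Anal., 127 (1994), pp. 159–181.

[5] S. Bartels and A. Kaltenbach, *A prox-based semi-smooth Newton method for convex variational problems*, arXiv:2606.25948.

[6] H. Brezis, *Multiplicateur de Lagrange en torsion élasto-plastique*, Arch. Ration. Mech. Anal., 49 (1972), pp. 32–40.

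[7] H. Brezis and M. Sibony, *Équivalence de deux inéquations variationnelles et applications*, Arch. Ration. Mech. Anal., 41 (1971), pp. 254–265.

[8] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[9] C. Carstensen, *Domain decomposition for a non-smooth convex minimization problem and its application to plasticity*, Numer. Linear Algebra Appl., 4 (1997), pp. 177–190.

[10] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang, *Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation*, SIAM J. Imaging Sci., 8 (2015), pp. 564–591.

[11] S. H. Christiansen and R. Winther, *Smoothed projections in finite element exterior calculus*, Math. Comp., 77 (2008), pp. 813–829.

[12] M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z., 265 (2010), pp. 297–320.

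[13] L. De Pascale, L. C. Evans, and A. Pratelli, *Integral estimates for transport densities*, Bull. London Math. Soc., 36 (2004), pp. 383–395.

[14] R. E. Ewing and J. Wang, *Analysis of the Schwarz algorithm for mixed finite elements methods*, RAIRO Modél. Math. Anal. Numér., 26 (1992), pp. 739–756.

[15] L. Grafakos, *Modern Fourier Analysis*, 3rd ed., Springer, New York, 2014.

[16] R. H. W. Hoppe, *Multi-grid solutions to the elastic plastic torsion problem in multiply connected domains*, Internat. J. Numer. Methods Engrg., 26 (1988), pp. 631–646.

[17] Y. Meyer, *Remarques sur un théorème de J.-M. Bony*, Rend. Circ. Mat. Palermo (2), suppl. 1 (1981), pp. 1–20.

[18] J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal., 58 (2020), pp. 1495–1530.

[19] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

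[20] J. F. Rodrigues and L. Santos, *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059.

[21] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, Cham, 2015.

[22] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.
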